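\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nn}{\mathrm{n}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Spt}{Spt}
\DeclareMathOperator{\Hess}{Hess}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{Uniqueness of optimal plans forces convexity:\\ converses to the Gangbo-McCann and sub-twist theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probability measure $\mu$ has the \emph{uniqueness property} for a cost $c$ if the Monge-Kantorovich problem
\[
\inf\left\{\int_{X\times Y}c(x,y)\,d\lambda\ :\ \lambda\in\Pi(\mu,\nu)\right\}
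\]
has exactly one solution for every compactly supported target $\nu$. When optimal maps need not exist, the standard sufficient conditions for this property are the strict convexity hypothesis of Gangbo and McCann and the sub-twist condition. We prove that both are essentially necessary.

First, let $X$ be a closed connected manifold, let $\mu$ have a positive density, and let $\dim Y>\dim X\geq 2$. For an open and dense set of smooth costs, the uniqueness property is equivalent to the sub-twist condition. For every cost whose mixed Hessian has full rank, it implies the sub-twist condition for almost every pair of destinations, and it forces $X$ to be diffeomorphic to a sphere.

Secondly, we classify the stratified measures on $\R^{n+1}$, with closed smooth strata of arbitrary dimensions, that have the uniqueness property for $|x-y|^2$. The strata must be nested convex hypersurfaces with essentially injective Gauss maps, together with at most one point lying inside all of them, and this is also sufficient. For $|x-y|^p$ with $1<p\neq2$, the singular part of $\mu$ can only be a single atom.
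\end{abstract}

\section{Introduction}

Let $\mu$ and $\nu$ be compactly supported Borel probability measures on manifolds $X$ and $Y$, and let $c:X\times Y\to\R$ be continuous. The Monge-Kantorovich problem is
\begin{equation}\tag{MKP}\label{MKP}
\inf\left\{\int_{X\times Y}c(x,y)\,d\lambda\ :\ \lambda\in\Pi(\mu,\nu)\right\},
\end{equation}
where $\Pi(\mu,\nu)$ is the set of measures with marginals $\mu$ and $\nu$. A solution always exists. We say that $\mu$ has the \emph{uniqueness property} if the solution is unique for every such $\nu$.

For the quadratic cost on $\R^{n+1}$, Brenier \cite{BRENIER} and McCann \cite{MCCANN} proved this property for measures that vanish on $n$-dimensional sets, by showing that the solution is induced by a map. Gigli \cite{GIGLI} found the converse: the solution is unique \emph{and} induced by a map for every $\nu$ exactly when $\mu$ vanishes on all graphs of differences of convex functions. For a recent quantitative theory in the regular case, see \cite{FORD}.

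Uniqueness alone holds for more measures. In their work on shape recognition, Gangbo and McCann \cite{GM2} proved it for densities on the boundary of a strictly convex body, although mass may then split. McCann and Rifford \cite{MR} treated finitely many nested strictly convex boundaries; see also \cite{MOR}. Ahmadpoor and Moameni \cite{AM} studied \emph{stratified} problems, in which a marginal charges several layers, possibly of different dimensions. They obtained uniqueness when $\mu$ charges both the interior and the boundary of a strictly convex body, and also for a flat source and several flat target layers whose normals are not orthogonal to that of the source.

For general costs the corresponding hypothesis is the \emph{sub-twist} condition of Chiappori, McCann and Nesheim \cite{CMN}. It requires that for $y\neq y'$ the function $c(\cdot,y')-c(\cdot,y)$ have no critical points other than one global minimum and one global maximum. A closed manifold carrying such a function is a topological sphere, and Ahmad, Kim and McCann \cite{AKM} asked what becomes of uniqueness in other topologies. McCann and Rifford \cite{MR} then constructed, on arbitrary closed manifolds, smooth costs with unique optimal plans between absolutely continuous marginals. Their costs are degenerate, since they collapse the skeleton of a triangulation to a point.

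All of these are sufficient conditions. The examples of non-uniqueness in \cite{AM,MCCANN,MPW} rely on flatness or on an exact symmetry. They leave open whether convexity and spherical topology are required by the problem or only by the proofs. For instance, they do not decide whether the surface measure of a round torus in $\R^3$, or of two disjoint balls, has the uniqueness property. We shall see that neither does.

Our first goal is a converse to the sub-twist theorem. Let $X$ be closed and connected, let $\dim Y>\dim X=m\geq2$, and let $\mu$ have a positive density. In Theorem \ref{TH-GENERIC} we prove that, for an open and dense set of smooth costs,
\[
\text{$\mu$ has the uniqueness property}\quad\Longleftrightarrow\quad\text{$c$ satisfies the sub-twist condition}.
\]
Theorem \ref{TH-SPHERE} applies to every cost for which $D^2_{xy}c$ has rank $m$. For such a cost, the uniqueness property implies the sub-twist condition for almost every pair $(y,y')$, and it forces $X$ to be diffeomorphic to the standard sphere. The topological restriction noted in \cite{AKM} is therefore unavoidable for non-degenerate costs and arbitrary targets. The case $\dim Y\leq\dim X$ is not covered by our method.

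Our second goal is a complete answer to the uniqueness question for stratified sources
\[
\mu=\mu_0+\sum_k\rho_k\,\mathcal H^{m_k}|_{M_k}\quad\text{on }\R^{n+1},
\]
where $\mu_0\ll\mathcal L^{n+1}$, the $M_k$ are disjoint closed connected submanifolds of any dimensions $m_k\leq n$, and $\rho_k>0$. Theorem \ref{TH-CLASS} states that $\mu$ has the uniqueness property for the quadratic cost if and only if its strata are nested convex hypersurfaces with essentially injective Gauss maps, together with at most one point inside all of them. Sufficiency is a modest extension of \cite{AM,GM2,MR}, and the new content is necessity. Theorem \ref{TH-DIFFUSE} shows that, for $n\geq2$, non-uniqueness on a closed connected non-convex hypersurface occurs even with a target that has a density on a hypersurface. Theorem \ref{TH-POWER} shows that the Gangbo-McCann theorem has no analogue for $|x-y|^p$ with $1<p\neq2$, whatever the hypersurface.

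The main tool is a local obstruction, Theorem \ref{TH-FACING}. It involves two points of the source that face each other, as do the nearest points of two disjoint balls, or two suitable points near a saddle. We couple neighbourhoods of these points through a family of common destinations. We then give each neighbourhood a second family of destinations, which depends on one variable fewer. The lost variable leaves room to move mass around closed cycles without changing either marginal or the cost.

The paper is organized as follows. Section \ref{SEC-PRE} fixes the setting and recalls the results that we quote. The local obstruction is proved in Section \ref{SEC-FACING}. Section \ref{SEC-SUB} treats the sub-twist condition, and Section \ref{SEC-QUAD} treats the quadratic cost. Section \ref{SEC-APP} contains the application to power costs. A lemma on measures with two vanishing projections is proved in Section \ref{SEC-APPENDIX}.

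\section{Preliminaries}\label{SEC-PRE}

Throughout, $X$ and $Y$ are smooth manifolds without boundary, $c$ is continuous, and marginals and plans are compactly supported Borel measures. Smooth means $C^\infty$, and a closed manifold is a compact one without boundary. A \emph{saddle} is a critical point at which the Hessian has both a positive and a negative eigenvalue. Adding to $c$ a continuous function of $x$ alone, or of $y$ alone, does not change the solutions of \eqref{MKP}.

For $w=(y,s)\in Y\times\R$ we write $c_w=c(\cdot,y)-s$. A non-empty compact set $W\subseteq Y\times\R$ defines a potential and a minimizing set by
\[
\varphi_W=\min_{w\in W}c_w,\qquad
\mathcal S_W=\left\{(x,y)\ :\ c_w(x)=\varphi_W(x)\ \text{for some }w=(y,s)\in W\right\}.
\]
If $\psi(y)=\max\{s:(y,s)\in W\}$, then $\varphi_W+\psi\leq c$ on $X\times\pi_Y(W)$, with equality on $\mathcal S_W$. Hence every plan concentrated on $\mathcal S_W$ is optimal between its marginals. This gives the following test.

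\begin{lemma}\label{LEM-SIGNED}
Let $\sigma\neq0$ be a finite signed measure concentrated on $\mathcal S_W$. Assume that both marginals of $\sigma$ vanish and that $\pi_X\#|\sigma|\leq C\mu$ for some constant $C$. Then $\mu$ does not have the uniqueness property.
\end{lemma}
\begin{proof}
After scaling $\sigma$ we may take $C=1$. The set $\mathcal S_W$ is closed and has non-empty compact sections, so it contains the graph of a Borel map $T:X\to Y$. Put
\[
\lambda=|\sigma|+(\id\times T)\#\big(\mu-\pi_X\#|\sigma|\big).
\]
Then $\lambda+\sigma$ and $\lambda-\sigma$ are distinct plans on $\mathcal S_W$ with the same marginals, the first of which is $\mu$.
\end{proof}

\begin{lemma}\label{LEM-FLAT}
Let $y'\neq y''$, and suppose that $c(\cdot,y')-c(\cdot,y'')$ equals a constant $s$ on a Borel set $E$. If $\mu|_E$ is neither zero nor a point mass, then $\mu$ does not have the uniqueness property.
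\end{lemma}
\begin{proof}
Take a signed measure $\vartheta\neq0$ of total mass zero with $|\vartheta|\leq\mu|_E$. Apply Lemma \ref{LEM-SIGNED} to $W=\{(y',s),(y'',0)\}$ and $\sigma=\vartheta\otimes(\delta_{y'}-\delta_{y''})$.
\end{proof}

We now recall the results that will be quoted. The first is from \cite{CMN}; see also \cite[Theorem 5.1]{AKM}.

\begin{theorem}\label{TH-CMN}
Let $X$ be closed, and let $c$ be smooth and satisfy the sub-twist condition. Then every absolutely continuous probability measure on $X$ has the uniqueness property.
\end{theorem}

The second is the theorem of Chern and Lashof \cite[Theorem 3]{CL} on immersions of minimal total absolute curvature.

\begin{theorem}\label{TH-CL}
Let $F:M\to\R^d$ be a smooth immersion of a closed connected $m$-manifold. If $\langle F,v\rangle$ has exactly two critical points for almost every $v$, then $F$ embeds $M$ as the boundary of a convex body in an $(m+1)$-dimensional affine subspace.
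\end{theorem}

By Sard's theorem, $\langle F,v\rangle$ is a Morse function for almost every $v$. We shall combine this with the following standard fact.

\begin{lemma}\label{LEM-MORSE}
A Morse function without saddles on a closed connected manifold of dimension at least $2$ has exactly two critical points.
\end{lemma}
\begin{proof}
Each local minimum creates a component of the sublevel sets, and components can merge only at a critical point of index $1$ \cite{MILNOR}. Such a point would be a saddle. Hence there is one local minimum and, in the same way, one local maximum.
\end{proof}

\section{Cost functions with a pair of facing points}\label{SEC-FACING}

In this section we work under the following assumption.
\begin{itemize}
\item[(H)] $M\subseteq X$ is a smooth submanifold of dimension $m$, with $1\leq m<\dim Y$, and $\mu\geq\rho\,\mathrm{vol}_M$ with $\rho>0$ almost everywhere. The set $Y_0\subseteq Y$ is open and non-empty. On $M\times Y_0$ the cost is smooth and its mixed Hessian $D^2_{xy}c$ has rank $m$.
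\end{itemize}
Derivatives in $x$ are taken along $M$, which need not be closed or connected. By (H), the map $\eta\mapsto\partial_xc(x,\eta)$ is a submersion on $Y_0$ for each $x\in M$. Its level sets have positive dimension, and their tangent spaces are
\[
N(x,\eta)=\left\{v\in T_\eta Y\ :\ D^2_{xy}c(x,\eta)v=0\right\}.
\]

\begin{definition}\label{DEF-FACING}
Two points $x_1,x_2\in M$ are \emph{facing} for the smooth functions $g_1,g_2$ on $M$ if, for $\{i,j\}=\{1,2\}$,
\[
dg_i(x_i)=0,\qquad \Hess g_i(x_i)\ \text{has a negative eigenvalue},\qquad g_i(x_j)>g_i(x_i).
\]
\end{definition}

\begin{theorem}\label{TH-FACING}
Assume \textup{(H)}. Let $y,y_1,y_2\in Y_0$, and suppose that $x_1,x_2\in M$ are facing for the functions $g_i=c(\cdot,y_i)-c(\cdot,y)$. Then $\mu$ does not have the uniqueness property.
\end{theorem}
\begin{proof}
\textbf{Step 1: a transversality reduction.}
Let $O$ be the set of triples $(x_1,x_2,y)$ for which suitable $y_1,y_2$ exist. It is open, because the implicit function theorem allows us to move $y_i$ so that $x_i$ remains critical. We claim that we may assume
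\begin{equation}\label{TRANS}
\partial_yc(x_1,y)-\partial_yc(x_2,y)\ \text{ vanishes neither on }N(x_1,y)\text{ nor on }N(x_2,y).
\end{equation}
If no triple in $O$ satisfies \eqref{TRANS}, then $O$ is the union of two relatively closed sets, one for each alternative, and one of them has an interior point. By symmetry, there are then a point $x_1$ and non-empty open sets $U\subseteq M$ and $V\subseteq Y_0$ such that
\[
\big(\partial_yc(x,\eta)-\partial_yc(x_1,\eta)\big)v=0,\qquad\forall x\in U,\ \eta\in V,\ v\in N(x_1,\eta).
\]
Take $y'\neq y''$ joined by a curve in $V$ along which $\partial_xc(x_1,\cdot)$ is constant. For each $x\in U$, the function $c(x,\cdot)-c(x_1,\cdot)$ is constant on this curve. Hence $c(\cdot,y')-c(\cdot,y'')$ is constant on $U$, and Lemma \ref{LEM-FLAT} finishes the proof. So we assume \eqref{TRANS}.

Subtracting $c(\cdot,y)$ from $c$, we also assume that $c(\cdot,y)=0$. We normalize $g_i=c(\cdot,y_i)-c(x_i,y_i)$, so that $g_i(x_i)=0<g_i(x_j)$.

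\medskip
\textbf{Step 2: two families of destinations with $m-1$ parameters.}
Fix $i$, and choose coordinates $x=(x',x^m)\in\R^{m-1}\times\R$ centred at $x_i$ with $\partial_m^2g_i(0)<0$. For $C$ large, the function $\bar u_i=g_i-C|x'|^2$ has a negative definite Hessian at $0$. By (H) and the implicit function theorem, there is a smooth map
\[
a\mapsto w_i(a)=(\eta_i(a),s_i(a))\in Y_0\times\R,\qquad w_i(0)=(y_i,c(x_i,y_i)),
\]
defined near $0\in\R^{m-1}$, such that $c_{w_i(a)}$ and $\bar u_i$ have the same value and gradient at $(a,0)$. Taylor's formula at that point gives
\[
c_{w_i(a)}(x)=\bar u_i(x)+C|x'-a|^2+O(|x|^3+|a|^3).
\]
Let $A_i$ be a small closed ball about $0\in\R^{m-1}$; it is a point if $m=1$. For $x$ near $0$, the left-hand side is strongly convex in $a\in A_i$. Its minimum is attained at an interior point $a_i(x)=x'+O(|x|^2)$ that depends smoothly on $x$. Therefore
\[
u_i(x):=\min_{a\in A_i}c_{w_i(a)}(x)=\bar u_i(x)+O(|x|^3)
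\]
is smooth near $x_i$ and has there a non-degenerate maximum, equal to $0$.

We take the balls so small that $c_{w_j(a)}(x_i)>0$ for $j\neq i$ and $a\in A_j$. We then choose disjoint closed coordinate balls $U_i$ about $x_i$ on which $u_i$ is smooth and strongly concave, $a_i$ is a submersion, and
\begin{equation}\label{CROSS}
c_{w_j(a)}>u_i\quad\text{on }U_i,\qquad\forall a\in A_j,\ j\neq i.
\end{equation}

\textbf{Step 3: a family of common destinations.}
For $\eta$ near $y$, the function $c(\cdot,\eta)-u_i$ is strongly convex on $U_i$. It attains its minimum $\psi_i(\eta)$ at a unique point $\xi_i(\eta)$. Both depend smoothly on $\eta$, and
\[
\xi_i(y)=x_i,\qquad\psi_i(y)=0,\qquad d\psi_i(y)=\partial_yc(x_i,y),
\]
\[
D\xi_i(y)=\big(\Hess u_i(x_i)\big)^{-1}D^2_{xy}c(x_i,y).
\]
By \eqref{TRANS}, the set $\{\psi_1=\psi_2\}$ is a hypersurface near $y$. Its tangent space $T$ at $y$ contains neither of the kernels $N(x_i,y)=\ker D\xi_i(y)$. Hence both spaces $T\cap N(x_i,y)$ have codimension $m$ in $T$, and so they have a common complement in $T$. Let $\Sigma\subseteq\{\psi_1=\psi_2\}$ be a small open $m$-dimensional disc through $y$, tangent to this complement. Then each $\xi_i$ is a diffeomorphism from $\Sigma$ onto an open subset of $U_i$. Set
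\[
W=w_1(A_1)\cup w_2(A_2)\cup\left\{(\eta,\psi_1(\eta))\ :\ \eta\in\overline\Sigma\right\},\qquad\alpha_i=a_i\circ\xi_i:\Sigma\to\R^{m-1}.
\]
By \eqref{CROSS} and the definitions of $u_i$ and $\psi_i$, we have $\varphi_W=u_i$ on $U_i$. Consequently,
\begin{equation}\label{CONTACT}
(\xi_i(\eta),\eta)\in\mathcal S_W\quad\text{and}\quad\big(\xi_i(\eta),\eta_i(\alpha_i(\eta))\big)\in\mathcal S_W,\qquad\forall\eta\in\Sigma,\ i=1,2.
\end{equation}
Since $g_i$ is not constant, $y_i\neq y$. We may thus shrink $\Sigma$ so that it does not meet $\eta_i(\alpha_i(\Sigma))$.

\medskip
\textbf{Step 4: the signed measure.}
The maps $\alpha_1$ and $\alpha_2$ are submersions. Lemma \ref{LEM-BOLT} provides a compactly supported signed measure $\vartheta\neq0$ on $\Sigma$ with
\[
\alpha_1\#\vartheta=\alpha_2\#\vartheta=0,\qquad|\vartheta|\leq\min(\rho\circ\xi_1,\rho\circ\xi_2)\,\mathcal L^m .
\]
Define
\[
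\sigma=\sum_{i=1}^2(-1)^i\Big[(\xi_i\times\id)\#\vartheta-\big(\xi_i\times(\eta_i\circ\alpha_i)\big)\#\vartheta\Big].
\]
The four terms have disjoint supports, so $\sigma\neq0$. By \eqref{CONTACT}, $\sigma$ is concentrated on $\mathcal S_W$. Each bracket has first marginal $0$ and second marginal $\vartheta$, so both marginals of $\sigma$ vanish. Finally, $\pi_X\#|\sigma|$ is bounded by a multiple of $\rho\,\mathrm{vol}_M\leq\mu$. The result follows from Lemma \ref{LEM-SIGNED}.
\end{proof}

Facing points are found near every saddle, and they can also be detected at a single destination $y$.

\begin{corollary}\label{COR-SADDLE}
Assume \textup{(H)}, and write $F_y=\partial_yc(\cdot,y):M\to T_y^*Y$ for $y\in Y_0$. Then $\mu$ does not have the uniqueness property in any of the following cases.
\begin{enumerate}
\item[(i)] For some $y,y'\in Y_0$, the function $c(\cdot,y')-c(\cdot,y)$ has a saddle on $M$.
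\item[(ii)] For some $y\in Y_0$ and $v\in T_yY$, the function $\langle F_y,v\rangle$ has a saddle on $M$.
\item[(iii)] For some $y\in Y_0$ and $v_1,v_2\in T_yY$, the functions $\langle F_y,v_1\rangle$ and $\langle F_y,v_2\rangle$ have a pair of facing points.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), let $x_1$ be the saddle and $B$ the Hessian there, in a chart. Choose $e$ with $\langle Be,e\rangle>0$, and put $x_2=x_1+re$ and $y_1=y'$. For small $r>0$ there is $y_2=y'+O(r)$ such that $x_2$ is critical for $c(\cdot,y_2)-c(\cdot,y)$. The functions $g_i=c(\cdot,y_i)-c(\cdot,y)$ satisfy
\[
\Hess g_i(x_i)=B+O(r),\qquad g_i(x_j)-g_i(x_i)=\tfrac12r^2\langle Be,e\rangle+O(r^3)\quad(j\neq i).
\]
So Theorem \ref{TH-FACING} applies when $r$ is small.

For (ii) and (iii), note that $x$ is critical for $\langle F_y,v\rangle$ exactly when $v\in N(x,y)$. There is then a curve $y(\varepsilon)$ with $y(0)=y$ and velocity $v$, along which $\partial_xc(x,\cdot)$ is constant. The functions $\varepsilon^{-1}\big(c(\cdot,y(\varepsilon))-c(\cdot,y)\big)$ have $x$ as a critical point and converge to $\langle F_y,v\rangle$ locally in $C^2$. For small $\varepsilon>0$, this reduces (ii) to (i), and (iii) to Theorem \ref{TH-FACING}.
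\end{proof}

\section{Necessity of the sub-twist property}\label{SEC-SUB}

We now apply the local obstruction on a closed manifold. In the first theorem one may take $M=X$.

\begin{theorem}\label{TH-SPHERE}
Assume \textup{(H)}, with $M$ closed, connected and of dimension $m\geq2$. If $\mu$ has the uniqueness property, then the following hold.
\begin{enumerate}
\item[(i)] For $(y,y')$ in an open subset of full measure of $Y_0\times Y_0$, the only critical points of $c(\cdot,y')-c(\cdot,y)$ on $M$ are one global minimum and one global maximum.
\item[(ii)] For every $y\in Y_0$, the map $\partial_yc(\cdot,y)$ embeds $M$ as the boundary of a convex body in an $(m+1)$-dimensional affine subspace of $T_y^*Y$.
\end{enumerate}
In particular, $M$ is diffeomorphic to the standard sphere $\mathbb S^m$.
\end{theorem}
\begin{proof}
By (H), the map $(x,y,y')\mapsto\partial_xc(x,y')-\partial_xc(x,y)$ is transverse to the zero section of $T^*M$. By Sard's theorem, $c(\cdot,y')-c(\cdot,y)$ is therefore a Morse function for almost every $(y,y')$. These pairs form an open set, since $M$ is compact. Now (i) follows from Corollary \ref{COR-SADDLE}(i) and Lemma \ref{LEM-MORSE}.

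Next, $F_y$ is an immersion by (H). By Corollary \ref{COR-SADDLE}(ii) and Lemma \ref{LEM-MORSE}, the function $\langle F_y,v\rangle$ has exactly two critical points for almost every $v$. So (ii) follows from Theorem \ref{TH-CL}. Radial projection from an interior point of the convex body gives a diffeomorphism onto $\mathbb S^m$.
\end{proof}

For the last conclusion it is enough that $D^2_{xy}c$ have rank $m$ on $M\times\{y\}$ for a single $y$, since this then holds for nearby $y$ as well. For generic costs we obtain an exact equivalence, with no assumption on the rank.

\begin{theorem}\label{TH-GENERIC}
Let $X$ be closed and connected, and let $\dim Y>\dim X=m\geq2$. There is an open and dense set $\mathcal G\subseteq C^\infty(X\times Y)$, for the Whitney topology, with the following property. If $c\in\mathcal G$ and $\mu$ has an almost everywhere positive density on $X$, then $\mu$ has the uniqueness property if and only if $c$ satisfies the sub-twist condition.
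\end{theorem}
\begin{proof}
Let $\mathcal N$ be the set of costs for which some $c(\cdot,y')-c(\cdot,y)$ has a saddle $x_0$ such that $D^2_{xy}c$ has rank $m$ at $(x_0,y)$ and at $(x_0,y')$. This set is open, because after a small perturbation of $c$ we can move $y'$ to keep $x_0$ critical. For $c\in\mathcal N$ the sub-twist condition fails. The uniqueness property fails too, by Corollary \ref{COR-SADDLE}(i) applied to small neighbourhoods $M$ of $x_0$ and $Y_0$ of $\{y,y'\}$.

We claim that every cost $c$ violating the sub-twist condition lies in $\overline{\mathcal N}$. For some $y\neq y'$, the function $g=c(\cdot,y')-c(\cdot,y)$ has at least three critical points. Adding small cut-off quadratic forms makes three of them non-degenerate. They then survive a further small perturbation to a Morse function $\tilde g$. By Lemma \ref{LEM-MORSE}, $\tilde g$ has a saddle $x_0$. Add to $c(x,\eta)$ the term $\chi(\eta)(\tilde g-g)(x)$, where $\chi$ is a fixed bump function with $\chi(y')=1$ and $\chi(y)=0$. Then add, in charts, a term $\langle x-x_0,L(\eta-y)\rangle$ cut off near $(x_0,y)$, and a similar term near $(x_0,y')$. These last two terms vanish for $\eta\in\{y,y'\}$. Their matrices can be chosen arbitrarily small and such that the mixed Hessian has rank $m$ at both points. This proves the claim.

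Let $\mathcal G$ be the complement of $\partial\mathcal N$, which is open and dense. A cost in $\mathcal G$ either lies in $\mathcal N$, where both properties fail, or lies outside $\overline{\mathcal N}$. In the second case it satisfies the sub-twist condition, and Theorem \ref{TH-CMN} gives the uniqueness property.
\end{proof}

\begin{example}
The rank assumption in Theorem \ref{TH-SPHERE} cannot be weakened to hold almost everywhere, even for analytic costs. Let $X=\R P^m$, $Y=\R^{m+1}$ and $c(x,y)=|E(x)-y|^2$, where
\[
E[x_0:x']=\frac{(x_0^2-|x'|^2,\ 2x_0x')}{x_0^2+|x'|^2}.
\]
The map $E$ is a diffeomorphism from $\{x_0\neq0\}$ onto a punctured round sphere. Hence every density on $X$ has the uniqueness property, by \cite{GM2}. This is the collapsing device of \cite[Proposition 2.6]{MR}.
\end{example}

\section{The quadratic cost with stratified sources}\label{SEC-QUAD}

From now on $X=Y=\R^{n+1}$, with $n\geq1$.

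\begin{definition}
A compactly supported probability measure $\mu$ on $\R^{n+1}$ is \emph{stratified} if
\[
\mu=\mu_0+\sum_{k\geq1}\mu_k,\qquad\mu_0\ll\mathcal L^{n+1},\qquad\mu_k=\rho_k\,\mathcal H^{m_k}|_{M_k}.
\]
Here the sum is finite or countable, and $\mu_0$ may be zero. The \emph{strata} $M_k$ are pairwise disjoint closed connected smooth submanifolds of dimensions $m_k\in\{0,\ldots,n\}$, and $\rho_k>0$ almost everywhere on $M_k$.
\end{definition}

We write $K_k$ for the convex hull of $M_k$. If $M_k$ bounds a convex body, its outward unit normal $\nn:M_k\to\mathbb S^n$ is its Gauss map. We call this map \emph{essentially injective} if it is injective on a set of full $\mathcal H^n$-measure. This holds when the body is strictly convex, and it fails when $M_k$ has a flat or cylindrical piece.

\begin{theorem}\label{TH-CLASS}
A stratified measure has the uniqueness property for $c(x,y)=|x-y|^2$ if and only if the following conditions hold.
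\begin{enumerate}
\item[(a)] Every stratum is either a point, or the boundary of a convex body in $\R^{n+1}$ with an essentially injective Gauss map.
\item[(b)] Of any two strata, one lies in the interior of the convex hull of the other.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the equivalent cost $-\langle x,y\rangle$. A set $W$ then corresponds to a compact family of affine functions, and $\mathcal S_W$ consists of the pairs $(x,\nabla\ell)$ such that $\ell$ is largest in the family at $x$. Assumption (H) holds for any finite union of strata of the same positive dimension. The functions $g_i$ in Theorem \ref{TH-FACING} are arbitrary height functions $\langle v_i,\cdot\rangle$, and Lemma \ref{LEM-FLAT} applies to every hyperplane $E$.

\medskip
\textbf{Necessity of (a).}
Assume the uniqueness property, and let $M=M_k$ have dimension $m\geq1$. We first show that $M$ bounds a convex body in $\R^{n+1}$.

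\emph{Case 1: $m\geq2$.} By Theorem \ref{TH-SPHERE}, $M$ bounds a convex body in an affine subspace of dimension $m+1$. By Lemma \ref{LEM-FLAT}, $M$ lies in no hyperplane. Hence $m=n$.

\emph{Case 2: $m=1$ and $n\geq2$.} We show that this case cannot occur. Parametrize $M$ by a regular curve $\gamma$. If $\gamma',\gamma'',\gamma'''$ are everywhere linearly dependent, then some arc of $M$ is planar, contrary to Lemma \ref{LEM-FLAT}. So suppose that they are independent at $t_1$. Take $t_2\neq t_1$ close to $t_1$, and put $x_i=\gamma(t_i)$. By Taylor's formula, the vectors $\gamma'(t_i)$, $\gamma''(t_i)$ and $x_j-x_i$ are independent for $j\neq i$. We can therefore find $v_i$ with
\[
\langle v_i,\gamma'(t_i)\rangle=0,\qquad\langle v_i,\gamma''(t_i)\rangle<0,\qquad\langle v_i,x_j-x_i\rangle>0.
\]
The points $x_1,x_2$ are then facing, contrary to Theorem \ref{TH-FACING}.

\emph{Case 3: $m=n=1$.} Suppose that $M\neq\partial K_k$. Both sets are simple closed curves, so $\partial K_k\not\subseteq M$. Hence $\partial K_k$ contains an open segment that misses $M$ and has its endpoints in $M$. Choose Euclidean coordinates in which these endpoints are $(b_1,0)$ and $(b_2,0)$, with $b_1<0<b_2$, and $M$ lies in the closed lower half-plane.

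Near $(b_i,0)$ the curve is the graph of a smooth function $f_i\leq0$. We define $f_i$ on a small closed interval $I_i$ centred at $b_i$ and not containing $0$. It is negative at the endpoint of $I_i$ nearer to $0$. For small $\delta>0$, the function $(f_i(s)+\delta)/|s|$ is thus larger at $b_i$ than at both endpoints. So it attains a maximum $\kappa_i>0$ at an interior point $s_i$. In other words,
\[
f_i(s)\leq\kappa_i|s|-\delta\quad\text{on }I_i,\qquad\text{with equality at }s_i.
\]
It follows that $f_i''(s_i)\leq0$ and $\delta=s_if_i'(s_i)-f_i(s_i)$. By Sard's theorem, we may take $\delta$ to be a regular value of both functions $sf_i'(s)-f_i(s)$. Their derivatives are $sf_i''(s)$, and so $f_i''(s_i)<0$.

Put $x_i=(s_i,f_i(s_i))$, $v_1=(\kappa_1,1)$ and $v_2=(-\kappa_2,1)$. On $M$, the function $\langle v_i,\cdot\rangle$ has a non-degenerate local maximum at $x_i$. Moreover,
\[
\langle v_i,x_j-x_i\rangle=(\kappa_1+\kappa_2)|s_j|>0\qquad(j\neq i).
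\]
So $x_1,x_2$ are facing, which again contradicts Theorem \ref{TH-FACING}.

\smallskip
We turn to the Gauss map. For $x\in M$, let $\ell_x=\langle\nn(x),\cdot-x\rangle$. This affine function is non-positive on $K_k$ and vanishes at $x$. Suppose that $\nn$ is not essentially injective. Then some coordinate function differs from its conditional expectation given $\nn$, taken with respect to $\mu_k$. Let $f$ be the difference and $\vartheta=f\mu_k$. Then $f$ is bounded, $\vartheta\neq0$ and $\nn\#\vartheta=0$. Lemma \ref{LEM-SIGNED}, applied to the family $\{0\}\cup\{\ell_x:x\in M\}$ and to
\[
\sigma=(\id\times\nn)\#\vartheta-\vartheta\otimes\delta_0,
\]
gives a contradiction.

\medskip
\textbf{Necessity of (b).}
Suppose that (b) fails for two strata $M_1$ and $M_2$.

\emph{Case 1: both are points.} They lie in a common hyperplane, contrary to Lemma \ref{LEM-FLAT}.

\emph{Case 2: both are hypersurfaces.} The connected set $M_1$ misses $\partial K_2$ and is not contained in the interior of $K_2$, so it misses $K_2$. Likewise $M_2$ misses $K_1$. Thus $K_1\cap K_2$ has empty boundary and is empty. The vectors $v$ with
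\[
\max_{K_1}\langle v,\cdot\rangle<\min_{K_2}\langle v,\cdot\rangle
\]
form a non-empty open set, so we may choose one for which $\langle v,\cdot\rangle$ is a Morse function on $M_1\cup M_2$. Its maximum point on $M_1$ and its minimum point on $M_2$ are facing, with $v_1=v$ and $v_2=-v$. This contradicts Theorem \ref{TH-FACING}.

\emph{Case 3: $M_1$ is a hypersurface and $M_2=\{a\}$.} Here $a\notin K_1$. So there is a compact set $U\subseteq M_1$ of positive measure such that $\ell_x(a)>0$ for $x\in U$. Consider the family $\{0\}\cup\{\ell_x/\ell_x(a):x\in U\}$, and let $T(x)=\nn(x)/\ell_x(a)$. The maximum of this family is $0$ on $K_1$ and $1$ at $a$. Hence $(x,0)$, $(x,T(x))$ and $(a,T(x))$ belong to $\mathcal S_W$ for all $x\in U$. Take $\vartheta\neq0$ of total mass zero with $|\vartheta|\leq\mu|_U$. Lemma \ref{LEM-SIGNED}, applied to
\[
\sigma=(\id\times T)\#\vartheta-\vartheta\otimes\delta_0-\delta_a\otimes(T\#\vartheta),
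\]
gives a contradiction.

\medskip
\textbf{Sufficiency.}
The geometric observation in this part is that of \cite{GM2} and \cite[Lemma 2.1]{MR}. We use a stationary chain in order to allow arbitrary targets and infinitely many strata.

Assume (a) and (b), and fix $\nu$. By Kantorovich duality, all optimal plans are concentrated on the graph of $\partial u$ for one convex Lipschitz function $u$ on $\R^{n+1}$. In each hypersurface stratum, choose a Borel set $G_k$ of full $\mathcal H^n$-measure on which $u|_{M_k}$ is differentiable and $\nn$ is injective. For $x\in G_k$, any two elements of $\partial u(x)$ differ by a multiple of $\nn(x)$.

Suppose that two optimal plans differ. Let $\sigma^+$ and $\sigma^-$ be the positive and negative parts of their difference, normalized to be probability measures. They are mutually singular and have the same marginals, and the first marginal is absolutely continuous with respect to $\mu$. By disintegration, there is a stationary Markov chain $(x_j,y_j)_{j\geq0}$ in which $(x_j,y_j)$ has law $\sigma^+$ and $(x_{j+1},y_j)$ has law $\sigma^-$. Almost surely, for all $j\geq1$,
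\[
x_{j-1}\neq x_j,\qquad y_{j-1}\neq y_j,\qquad y_{j-1},\,y_j\in\partial u(x_j).
\]
In particular, $u$ is not differentiable at $x_j$. Since $\mu_0\ll\mathcal L^{n+1}$, almost surely each $x_j$ is the point stratum or belongs to some $G_k$. Let $r_j$ be the volume of the convex hull of the stratum containing $x_j$. We claim that, almost surely,
\begin{equation}\label{NOMAX}
\max(r_{j-1},r_{j+1})>r_j,\qquad\forall j\geq1.
\end{equation}
If $x_j$ is the point stratum, this follows from (b). If $x_j\in G_k$, then $y_j-y_{j-1}=t\,\nn(x_j)$ with $t\neq0$. The monotonicity of $\partial u$ gives
\[
t\,\langle x_{j+1}-x_j,\nn(x_j)\rangle\geq0,\qquad t\,\langle x_j-x_{j-1},\nn(x_j)\rangle\geq0.
\]
Hence one of the points $x\in\{x_{j-1},x_{j+1}\}$ satisfies $\langle x-x_j,\nn(x_j)\rangle\geq0$. This point is not in the interior of $K_k$. It is not in $G_k$ either, since it would then have the same normal as $x_j$. By (b), $M_k$ lies in the interior of the convex hull of the stratum containing $x$. This proves \eqref{NOMAX}.

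By \eqref{NOMAX}, the bounded sequence $(r_j)$ is either decreasing or eventually increasing. So $r_{j+1}-r_j\to0$ almost surely. The law of $r_{j+1}-r_j$ does not depend on $j$, and therefore all these differences vanish almost surely. This contradicts \eqref{NOMAX}.
\end{proof}

\begin{remark}
The surface measure of a smooth convex body whose boundary contains just one maximal segment has the uniqueness property. Yet one of its height functions has a segment of maxima. Thus the exceptional set of pairs in Theorem \ref{TH-SPHERE}(i) cannot be removed.
\end{remark}

\subsection{Targets with a density on a hypersurface}

The targets constructed in Theorem \ref{TH-FACING} charge sets of dimension less than $m$. In view of \cite[Example 3.3]{AM} and \cite{MR}, one may suspect that such sets cause the non-uniqueness. The next theorem shows that it occurs without them. It also shows that the condition $\langle\nn(x),\nn(y)\rangle\neq0$, which gives uniqueness for the flat layers of \cite[Theorem 3.2]{AM}, does not suffice for curved ones. The densities here are carried by Cantor sets of positive measure. This device is in the spirit of the Lusin-type theorems of Alberti \cite{ALBERTI} and Balogh \cite{BALOGH}.

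\begin{theorem}\label{TH-DIFFUSE}
Let $M\subseteq\R^{n+1}$ be a smooth hypersurface whose second fundamental form is non-degenerate and indefinite at some point. Then there are a $C^1$ hypersurface $M'$ and probability measures $\mu\ll\mathcal H^n|_M$ and $\nu\ll\mathcal H^n|_{M'}$ with the following properties.
\begin{enumerate}
\item[(i)] The quadratic problem has two distinct solutions, each induced by a bi-Lipschitz map from $\Spt(\mu)$ onto $\Spt(\nu)$.
\item[(ii)] The normals satisfy $\langle\nn(x),\nn(y)\rangle\neq0$ for all $x\in\Spt(\mu)$ and $y\in\Spt(\nu)$.
\end{enumerate}
For $n\geq2$, this applies to every closed connected $M$ that does not bound a convex body.
\end{theorem}
\begin{proof}
The last statement follows from Theorem \ref{TH-CL} and Lemma \ref{LEM-MORSE}. Properties (i) and (ii) are invariant under the changes $x\mapsto Ax+b$, $y\mapsto A^{-T}y$. We may thus assume that $M$ contains the graph of
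\[
q_r(x)=r^{-2}q(rx),\qquad x\in\R^n,\ |x|<2,
\]
where $r>0$ is as small as we wish and $q(x)=\frac12\langle Qx,x\rangle+O(|x|^3)$. Here $Q$ is diagonal with entries $\pm1$, $Qe_1=e_1$ and $Qe_2=-e_2$. The family $q_r$ extends smoothly to $q_0(x)=\frac12\langle Qx,x\rangle$. On the graph, the affine functions of $\R^{n+1}$ become
\[
\ell_w(x)=\kappa+\langle\eta,x\rangle+\zeta q_r(x),\qquad w=(\kappa,\eta,\zeta)\in\R^{n+2},
\]
and we call $(\eta,\zeta)\in\R^{n+1}$ the slope of $w$.

\medskip
\textbf{Step 1: a manifold of cycles.}
For $z=(x_i,w_i)_{i\in\mathbb Z/4}$, put $\tau_i=\ell_{w_i}-\ell_{w_{i-1}}$ and $B_i=\Hess\tau_i(x_i)$. Let
\[
Z_r=\left\{z\ :\ \tau_i(x_i)=0,\ \nabla\tau_i(x_i)=0\ \text{ for all }i\right\}.
\]
We define a point $z_0\in Z_0$ by
\[
(x_1,x_2,x_3,x_4)=(0,\,e_1,\,e_1+e_2,\,e_2),\qquad w_4=0,\qquad\tau_i=(-1)^{i+1}q_0(\cdot-x_i).
\]
This is consistent, because these four functions add up to zero. At $z_0$ the four slopes are distinct, $B_i=(-1)^{i+1}Q$, and
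\begin{equation}\label{STRICT}
\ell_{w_j}(x_i)=\ell_{w_i}(x_i)-\tfrac12\qquad\text{for }j\notin\{i-1,i\}.
\end{equation}
Since $q_0(x_{i+1}-x_i)\neq0$, the linear map
\[
w\mapsto\big(\ell_w(x_i),\ \nabla\ell_w(x_i),\ \ell_w(x_{i+1})\big)
\]
is invertible for $(z,r)$ near $(z_0,0)$. Let $J_ih$ be the preimage of $(0,h,0)$, and put $R_ih=\nabla\ell_{J_ih}(x_{i+1})$. At $(z_0,0)$, a direct computation gives
\[
R_1=R_3=I-2e_1e_1^T,\qquad R_2=R_4=I-2e_2e_2^T.
\]
The equations of $Z_0$ have a surjective differential at $z_0$. Indeed, moving $w_i$ along the preimage of $(1,0,0)$ changes $\tau_i(x_i)$ and no other value $\tau_j(x_j)$. Moving $x_i$ changes only $\nabla\tau_i(x_i)$ to first order, through the invertible matrix $B_i$. Hence, for small $r$, the set $Z_r$ is a non-empty manifold near $z_0$.

\medskip
\textbf{Step 2: vector fields on $Z_r$.}
We seek symmetric matrices $H_i$, depending smoothly on $(z,r)$, such that $H_i>0$, $H_i+B_i>0$ and
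\begin{equation}\label{HOL}
R_4S_4R_3S_3R_2S_2R_1S_1=I,\qquad\text{where }S_i=H_i(H_i+B_i)^{-1}.
\end{equation}
At $(z_0,0)$, take diagonal matrices $H_1,H_3>I$ for which $S_3S_1^{-1}$ has distinct diagonal entries, and put $H_2=H_1+Q$ and $H_4=H_3+Q$. Then $S_2=S_1^{-1}$, $S_4=S_3^{-1}$, and all factors are diagonal. So \eqref{HOL} holds.

For odd $i$ we have $S_i=I-Q(H_i+Q)^{-1}$. The variations of $S_i$ therefore fill the space $\mathcal Q=\{QA:A=A^T\}$, which is preserved by conjugation with $R_1R_2$. It follows that the differential of the product in \eqref{HOL} with respect to $(H_1,H_3)$ has image $S_1^{-1}\mathcal Q+S_3^{-1}\mathcal Q$. If both $A$ and $S_3S_1^{-1}A$ are symmetric, then $A$ is diagonal. So the two summands meet in a space of dimension $n$, and their sum has dimension $n(n+1)-n=n^2$. The implicit function theorem now provides the matrices $H_i(z,r)$.

Fix a small $r>0$. Define invertible matrices by $E_1=I$ and
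\[
(H_{i+1}+B_{i+1})E_{i+1}=R_iH_iE_i.
\]
By \eqref{HOL}, $E_5=E_1$. For $h\in\R^n$, let $V_h$ be the vector field
\[
\dot x_i=E_ih,\qquad\dot w_i=J_iH_iE_ih.
\]
Write $H_{i,i}=H_i$ and $H_{i,i-1}=H_i+B_i$. Then
\begin{equation}\label{FIELD}
\ell_{\dot w_j}(x_i)=0,\qquad\nabla\ell_{\dot w_j}(x_i)=H_{i,j}E_ih\qquad\text{for }j\in\{i-1,i\}.
\end{equation}
Differentiating the equations of $Z_r$, we see that $V_h$ is tangent to $Z_r$.

\medskip
\textbf{Step 3: an estimate along paths.}
Fix $z_*\in Z_r$ close to $z_0$. Let $\gamma:[0,L]\to\R^n$ be $1$-Lipschitz, and let $z(\theta)\in Z_r$ solve $\dot z=V_{\dot\gamma}(z)$ within a fixed small neighbourhood of $z_*$. Put $h=\gamma(L)-\gamma(0)$. With all matrices evaluated at $z(0)$, we have
\begin{align}
z(L)-z(0)&=V_h(z(0))+O(L^2),\label{EST1}\\
\ell_{w_j(L)-w_j(0)}\big(x_i(L)\big)&=\tfrac12\langle H_{i,j}E_ih,E_ih\rangle+O(L^3)\qquad\text{for }j\in\{i-1,i\}.\label{EST2}
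\end{align}
The first estimate holds because $V_h(z)$ is linear in $h$ and smooth in $z$. For the second, \eqref{FIELD} and \eqref{EST1} give
\begin{align*}
\frac{d}{d\theta}\,\ell_{w_j(\theta)-w_j(0)}\big(x_i(\theta)\big)
&=\big\langle\nabla\ell_{w_j(\theta)-w_j(0)}(x_i(\theta)),\dot x_i(\theta)\big\rangle\\
&=\big\langle H_{i,j}E_i(\gamma(\theta)-\gamma(0)),E_i\dot\gamma(\theta)\big\rangle+O(L^2).
\end{align*}
Since $H_{i,j}$ is symmetric, integration yields \eqref{EST2}.

\medskip
\textbf{Step 4: integration over a Cantor set.}
Start from $[0,\varepsilon]$. At stage $k\geq0$, remove from each of the $2^k$ remaining intervals its open middle part of length $\frac\varepsilon42^{-3k/2}$. Since $\frac14\sum_k2^{-k/2}<1$, this leaves a Cantor set of positive measure. Let $\Lambda\subseteq\R^n$ be its $n$-fold product. For $t\in\Lambda$, follow the polygonal path through the centres of the successive cubes of the construction that contain $t$. Let $z(t)=(x_i(t),w_i(t))_i$ be the endpoint of the corresponding solution that starts at $z_*$.

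Let $s\neq t$ in $\Lambda$, and let $k$ be the last stage at which they lie in the same cube. Then $|t-s|\geq\frac\varepsilon42^{-3k/2}$. On the other hand, $z(s)$ and $z(t)$ are joined by a solution along a path from $s$ to $t$ of length $L\leq4\sqrt n\,\varepsilon2^{-k}$. Hence
\begin{equation}\label{GAP}
L^3\leq C_n\,\varepsilon\,|t-s|^2 .
\end{equation}
For small $\varepsilon$ we conclude that
\begin{equation}\label{ENVELOPE}
\ell_{w_j(s)}(x_i(t))\leq\ell_{w_i(t)}(x_i(t))=\ell_{w_{i-1}(t)}(x_i(t)),\qquad\forall s,t\in\Lambda,\ \forall i,j.
\end{equation}
For $j\in\{i-1,i\}$ this follows from \eqref{EST2}, \eqref{GAP} and $H_{i,j}>0$. For the other values of $j$ it follows from \eqref{STRICT} by continuity.

\medskip
\textbf{Step 5: the two plans.}
By \eqref{EST1} and \eqref{GAP},
\[
z(t)-z(s)=V_{t-s}(z(s))+O(|t-s|^{4/3})\quad\text{on }\Lambda.
\]
By Whitney's extension theorem, $z$ extends to a $C^1$ map on $\R^n$ whose differential at $t\in\Lambda$ is $h\mapsto V_h(z(t))$. Let $\bar x_i=(x_i,q_r(x_i))\in M$, and let $y_i$ be the slope of $w_i$. On $\Lambda$, the differentials of $\bar x_i$ and $y_i$ are injective, because $E_i$ and $H_iE_i$ are invertible. We replace $\Lambda$ by its part in a small cube of the construction, which still has positive measure. On a neighbourhood of $\Lambda$, the four maps $\bar x_i$ are then $C^1$ embeddings with disjoint images, and so are the four maps $y_i$. Let $M'$ be the union of the images of the $y_i$.

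Let $\omega$ be the normalized Lebesgue measure on $\Lambda$. The plans
\[
\frac14\sum_i(\bar x_i\times y_i)\#\omega\qquad\text{and}\qquad\frac14\sum_i(\bar x_i\times y_{i-1})\#\omega
\]
are distinct, have the same marginals, and are induced by bi-Lipschitz maps. By \eqref{ENVELOPE} they are concentrated on one set $\mathcal S_W$, so both are optimal. This proves (i).

Finally, for $t\in\Lambda$, the chord $\bar x_{i+1}-\bar x_i$ is normal to $M'$ at $y_i$ by \eqref{FIELD}, and the slope of $\tau_j$ is normal to $M$ at $\bar x_j$. At $(z_0,0)$, the inner product of these two vectors is $\tau_j(x_{i+1})-\tau_j(x_i)=\pm\frac12$ for all $i,j$. So (ii) follows by continuity.
\end{proof}

\section{Applications}\label{SEC-APP}

For absolutely continuous sources, the costs $|x-y|^p$ with $p>1$ all give unique optimal plans \cite{GM1}. For stratified sources, the quadratic cost turns out to be exceptional.

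\begin{theorem}\label{TH-POWER}
Let $c(x,y)=|x-y|^p$ on $\R^{n+1}$, where $1<p<\infty$ and $p\neq2$. A stratified measure has the uniqueness property if and only if its singular part is zero or a single atom.
\end{theorem}
\begin{proof}
Suppose that $\mu$ has a stratum $M$ of dimension $m\geq1$. The uniqueness property is invariant under rigid motions and dilations. We may therefore assume that a piece of $M$ is, over the ball of radius $2$, arbitrarily $C^2$-close to $\R^m\times\{0\}$. On $\R^m\setminus\{0\}$, consider
\[
g(x)=(p-2)\big(p-1-(p-2)\langle x,e_1\rangle\big)|x|^{p-2}.
\]
A direct computation gives $\nabla g(e_1)=0$ and
\[
\Hess g(e_1)=(p-2)^2\operatorname{diag}(1-p,1,\ldots,1),\qquad g(-e_1)-g(e_1)=2(p-2)^2.
\]
Thus $e_1$ and $-e_1$ are facing for $g$ and $g(-\,\cdot)$. Since the critical points are non-degenerate, any two functions that are $C^2$-close to these near $\pm e_1$ also have facing points.

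Take $y=\delta e_{n+1}$ with $\delta>0$. We have $F_y(x)=-p|x-y|^{p-2}(x-y)$. So on $\R^m\times\{0\}$ every function
\[
\big(a\langle x,e_1\rangle+b\big)\big(|x|^2+\delta^2\big)^{(p-2)/2},\qquad a,b\in\R,
\]
has the form $\langle F_y,v\rangle$. Choose first $\delta$ small, and then the dilation large. We obtain $v_1,v_2$ such that the functions $\langle F_y,v_i\rangle$ have facing points on $M$ near $\pm e_1$. Off the diagonal, $c$ is smooth and its full mixed Hessian is invertible. Hence (H) holds for small neighbourhoods of these points and of $y$, and Corollary \ref{COR-SADDLE}(iii) excludes the uniqueness property.

If $\mu$ has two atoms, the property fails by Lemma \ref{LEM-FLAT}, with $y'$ and $y''$ on the hyperplane that bisects them.

Conversely, let the singular part of $\mu$ be concentrated at one point $a$. A Kantorovich potential is locally Lipschitz, and so it is differentiable $\mu_0$-almost everywhere. At such points the destination is determined, since the gradient of $|\cdot|^p$ is injective. The difference of two optimal plans is therefore concentrated on $\{a\}\times\R^{n+1}$. It vanishes because its second marginal does.
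\end{proof}

\section{Appendix}\label{SEC-APPENDIX}

We prove the lemma used in Step 4 of Theorem \ref{TH-FACING}. It rests on closed polygons whose sides lie alternately in the fibres of two maps. Such polygons are the closed ``lightning bolts'' of approximation theory \cite{MO}. Here we need a family of them with positive measure.

\begin{lemma}\label{LEM-BOLT}
Let $\Sigma\subseteq\R^m$ be an open ball, let $\alpha_1,\alpha_2:\Sigma\to\R^{m-1}$ be smooth submersions, and let $\rho$ be a Borel function that is positive almost everywhere on $\Sigma$. Then there is a finite, compactly supported signed measure $\vartheta\neq0$ on $\Sigma$ such that
\[
|\vartheta|\leq\rho\,\mathcal L^m\qquad\text{and}\qquad\alpha_1\#\vartheta=\alpha_2\#\vartheta=0.
\]
\end{lemma}
\begin{proof}
Let $V_i$ be a smooth nowhere vanishing vector field spanning $\ker D\alpha_i$. For $t\in\Sigma$ and $s\in\R^{m+1}$, put $P_0(t,s)=t$. For $1\leq j\leq m+1$, let $P_j(t,s)$ be the point reached from $P_{j-1}(t,s)$ by flowing for time $s_j$, along $V_1$ if $j$ is odd and along $V_2$ if $j$ is even. Choosing the small times $s_j$ one after another, we see that these points are defined and pairwise distinct on a non-empty open set of pairs $(t,s)$.

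The map $(t,s)\mapsto(t,P_{m+1}(t,s))$ goes from dimension $2m+1$ to dimension $2m$. It has constant rank near some point $(t^*,s^*)$ of this open set. So near that point there is a smooth nowhere vanishing vector field tangent to its fibres. Its flow for a short time sends $(t,s^*)$ to $(t,s'(t))$. Here $s'(t^*)\neq s^*$, and $s'$ is as $C^1$-close to the constant $s^*$ as we wish. Put
\[
T_j(t)=P_j(t,s^*),\qquad T_j'(t)=P_j(t,s'(t)).
\]
Each $T_j$ is a composition of flows, so $T_j$ and $T_j'$ are local diffeomorphisms at $t^*$. By construction, $T_0=T_0'$ and $T_{m+1}=T_{m+1}'$.

Let $l$ be the first index with $s_l'(t^*)\neq s_l^*$. Then $T_l(t^*)$ differs from $T_l'(t^*)$, and also from $T_j(t^*)$ and $T_j'(t^*)$ for all $j\neq l$. Take a small ball $B$ about $t^*$ on which all these maps are diffeomorphisms and such that $T_l(B)$ misses all the other images of $B$. Then take a compact set $E\subseteq B$ of positive measure on which the functions $\rho\circ T_j$ and $\rho\circ T_j'$ have a positive lower bound. Define
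\[
\vartheta=\sum_{j=0}^{m+1}(-1)^j\Big(T_j\#(\mathcal L^m|_E)-T_j'\#(\mathcal L^m|_E)\Big).
\]
This measure does not vanish on $T_l(B)$, and a small multiple of it is bounded in absolute value by $\rho\,\mathcal L^m$. We have $\alpha_1\circ T_j=\alpha_1\circ T_{j-1}$ for odd $j$ and $\alpha_2\circ T_j=\alpha_2\circ T_{j-1}$ for even $j$, and the same holds for the $T_j'$. After pushing forward by $\alpha_1$ or by $\alpha_2$, the terms of the sum thus cancel in consecutive pairs. The only indices that can be left unpaired are $0$ and $m+1$, and their terms are zero.
\end{proof}

\end{document}
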